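# Multiscale Comparison of Trend Curves with Arbitrarily Persistent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale test of Khismatullina and Vogt (2022) compares the nonparametric trends of finitely many time series after removing the effect of stationary short-memory covariates. It rests on a Gaussian approximation theorem. We show that this theorem fails for random walk covariates and that no choice of slope estimator restores it. We then modify the statistic so that the approximation holds for all exogenous covariates, with no stationarity, moment, dependence or rank condition. Under the original assumptions the two statistics agree with probability tending to one, so our theorem contains the original one. It also permits a polynomially growing number of series, cross-sectionally dependent errors, and any number of error moments above two. For driftless integrated covariates, the global test keeps the original detection rate. A conservative version covers endogenous covariates.

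## 1 Introduction

Trends in economic time series are usually compared after controlling for other variables, and these variables are often highly persistent. We study this problem in the panel model

$$Y_{it}=m_i(t/T)+\beta_i^\top X_{it}+\alpha_i+\varepsilon_{it},\qquad 1\le i\le n,\quad 1\le t\le T, \tag{1.1}$$

with unknown trends $m_i$, covariates $X_{it}\in\mathbb R^d$ and fixed effects $\alpha_i$. The aim is to find, with simultaneous confidence, the pairs of series and the time intervals on which the trends differ.

Khismatullina and Vogt (2022), henceforth KV, solve this problem by a multiscale test in the tradition of Dümbgen and Spokoiny (2001). They estimate $\beta_i$ from first differences, subtract the fitted covariate effect, and compare kernel averages over many intervals. Their main result, Theorem 4.1, approximates the law of the resulting maximum by that of a Gaussian maximum. It assumes a fixed $n$, errors that are independent across series, and stationary short-memory covariates with more than four moments. KV leave the case of growing $n$ open, and they conjecture that locally stationary covariates can be allowed. Their house price application goes further than this conjecture: two of its covariates are log GDP and log population, which are commonly modelled as integrated.

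Such covariates cause a real difficulty. With random walk covariates, the test of KV rejects a true null hypothesis with probability tending to one. Moreover, no slope estimator makes their theorem hold uniformly over Lipschitz trends once the scales exceed the order $T^{-1/3}\log T$ (Theorem 5.1).

We therefore change the statistic. A number computed from the covariates shows whether the slope error can matter. If it cannot, we keep the statistic of KV. If it can, we use local contrasts that annihilate the covariates exactly. Our main result, Theorem 4.1 below, is a Gaussian approximation for this statistic. It compares with the theorem of KV as follows.

| | KV | This paper |
|---|---|---|
| Covariates | stationary, short memory, more than 4 moments | as in KV, also nonstationary, or **arbitrary** if exogenous |
| Number of series | fixed | may grow polynomially |
| Errors across series | independent, equal long-run variances | dependent, unequal variances |
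| Error moments | $q>4$ | $q>2$ |
| Decay exponent of serial dependence | larger than $1$ | larger than $1/2-1/q$ |
| Trends | Lipschitz | bounded variation |
| Scales | $Th_{\min}\gg T^{2/q}\log T$, $h_{\max}\to0$ | $Th_{\min}\gg (nT)^{2/q}\log T$, $h_{\max}\le 1/2$ |

In particular, both questions raised by KV have positive answers.

The closest later work is Khismatullina and van der Sluis (2025), who treat time-varying coefficients with fixed $n$ and bounded covariates. Köhne and Mies (2025) and Bastian et al. (2026) study multiplicatively weighted multiscale statistics under sub-Gaussian tails, the latter in high dimension. Their noise models do not involve estimated covariate effects. Zhang and Wu (2017) and Chen, Wang and Wu (2022) give Gaussian approximations for means and moving averages of high-dimensional time series, and our treatment of growing $n$ follows their general strategy. Dong and Linton (2018) estimate additive models with a trend and integrated regressors. Fryzlewicz (2024) obtains conservative multiscale inference for arbitrary regression designs by bounding the statistic by a norm of the noise, an idea we use in Proposition 4.6. Reducing persistent data to a few weighted averages goes back at least to Müller and Watson (2008). To our knowledge, no earlier multiscale comparison of trends has asymptotically exact level for unrestricted exogenous covariates.

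Section 2 sets out the model and Section 3 constructs the test. Section 4 gives its properties and Section 5 the impossibility result. All proofs are in the Appendix.

## 2 The model framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm or the size of a set, $|\cdot|_\infty$ for the largest absolute entry of a matrix, and $\|\cdot\|_q$ for the $\mathcal L^q$-norm. For $z\in\mathbb R^T$, let $\Delta z=(z_t-z_{t-1})_{t=2}^T$. Matrices are differenced column by column. Limits refer to $T\to\infty$. All parts of the model except $d$ may depend on $T$, whereas the positive constants $c,C$ do not depend on $T$, $i$ or $t$.

Let $\eta_t$, $t\in\mathbb Z$, be i.i.d. random elements, and let $x_t=g_t(\eta_t,\eta_{t-1},\dots)$ be centred. Following Wu (2005), put $\delta_q(s)=\sup_t\|x_t-x'_{t,s}\|_q$, where $x'_{t,s}$ is obtained by replacing $\eta_{t-s}$ with an independent copy. We write $x\in\mathcal D(q,\gamma)$ if

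$$\sum_{s\ge k}\delta_q(s)\le C(k+1)^{-\gamma}\quad\text{for all }k\ge0.$$

### 2.2 Model

In vector form, (1.1) reads $Y_i=m_i+X_i\beta_i+\alpha_i\mathbf 1+\varepsilon_i$. Here $X_i$ is a $T\times d$ matrix, and $m_i$ also denotes the vector $(m_i(t/T))_{t\le T}$. The fixed effects are unrestricted. Let $\mathcal X$ be the $\sigma$-field generated by all covariates.

The grid $\mathcal G_T$ is a nonempty set of points $(u,h)$ such that $Tu$ and $Th$ are positive integers and $[u-h,u+h]\subseteq[0,1]$. Its smallest scale is $h_{\min}$. We call it *full* if it contains all such points with $h\ge h_{\min}$. For $\ell=(i,j,u,h)$ with $i<j$ and $(u,h)\in\mathcal G_T$, we test

$$H_\ell:\ m_i=m_j\text{ on }[u-h,u+h].$$

The global null hypothesis is $H_0:m_1=\dots=m_n$.

### 2.3 Assumptions

**(A1)** We have $\varepsilon_{it}=g_i(\eta_t,\eta_{t-1},\dots)$ and $\varepsilon_i\in\mathcal D(q,\gamma)$ for all $i$, with $q>2$ and $\gamma>1/2-1/q$. The long-run covariances $\Sigma_{ij}=\sum_k\mathbb E[\varepsilon_{i0}\varepsilon_{jk}]$ satisfy $\omega_{ij}^2:=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}\ge c$ for $i\ne j$.

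**(A2)** Each $m_i$ has total variation at most $C$, and $\int_0^1m_i=0$.

**(A3)** We have $(nT)^{2/q}\log T=o(Th_{\min})$. The kernel $K$ is a symmetric, Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

All series share the innovations $\eta_t$, so (A1) allows strong cross-sectional dependence. As an example of (A3), take $q=8$ and $Th_{\min}\asymp\sqrt T$. Then any $n=o(T/\log^4T)$ is admissible. The conditions on the variance estimator and the covariates are stated in Section 4.

## 3 The multiscale test

### 3.1 Preliminary steps

Let $\widehat\beta_i$ be any least squares coefficient of $\Delta Y_i$ on $\Delta X_i$, and put $\widehat Y_i=Y_i-X_i\widehat\beta_i$. All our weight vectors sum to zero, so $\alpha_i$ need not be estimated.

Let $\widehat\omega_{ij}$ be an estimator of $\omega_{ij}$. One choice comes from the following version of the subseries estimator of Carlstein (1986) and Wu and Zhao (2007). Take a power of two $s_T$ with $\log s_T\asymp\sqrt{\log T}$, put $R=\lfloor T/(2s_T)\rfloor$, and define

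$$D_r(z)=\sum_{t=(2r-1)s_T+1}^{2rs_T}(z_t-z_{t-s_T}),\qquad \widehat\Sigma_{ij}=\frac1{2s_TR}\sum_{r=1}^RD_r(\widehat Y_i)D_r(\widehat Y_j). \tag{3.1}$$

Whenever an estimator $\widehat\Sigma$ is used, we set $\widehat\omega_{ij}^2=\widehat\Sigma_{ii}+\widehat\Sigma_{jj}-2\widehat\Sigma_{ij}$.

### 3.2 Construction of the test statistics

Let $w(u,h)\in\mathbb R^T$ be the unit vector proportional to $(K((t/T-u)/h))_{t\le T}$. On our grid these are the local linear weights of KV. Subtracting their average $\bar w$ gives the *kernel contrast* $v(u,h)=w(u,h)-\bar w\mathbf 1$. The sensitivity of these contrasts to an error in the slope is

$$\kappa_i=\max_{(u,h)\in\mathcal G_T}\sup\big\{|v(u,h)^\top X_i\theta|:\ \theta\in\mathbb R^d,\ |\Delta X_i\theta|\le1\big\}.$$

Equivalently, $\kappa_i^2$ is the maximum over the grid of $v^\top X_i(\Delta X_i^\top\Delta X_i)^{+}X_i^\top v$, with $+$ denoting the pseudoinverse. We **flag** series $i$ if

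$$\kappa_i>\frac1{\sqrt n\,\log T}.$$

For flagged series we need other contrasts. Fix an even integer $M\ge2d+2$. The window $\{Tu-Th+1,\dots,Tu+Th\}$ has $N=2Th$ points. Cut it into $M$ cells, the $k$-th of which ends at the $\lfloor kN/M\rfloor$-th point. Define two spaces of vectors in $\mathbb R^T$ whose entries sum to zero:

- $\mathcal V^0(u,h)$ consists of those that are constant on each cell and zero outside the window. It has dimension $M-1$.
- $\mathcal V(u,h)$ is defined in the same way, except that for $h\le1/4$ any common value is allowed outside the window.

For $\ell=(i,j,u,h)$, we choose a set of contrasts $\mathcal W_\ell$. If neither $i$ nor $j$ is flagged, then $\mathcal W_\ell=\{v(u,h)\}$. Otherwise $\mathcal W_\ell$ is an $\mathcal X$-measurable orthonormal basis of

$$\mathcal V_\ell=\{v\in\mathcal V(u,h):\ v^\top X_i=v^\top X_j=0\}.$$

This space has dimension at least $M-1-2d\ge1$, whatever the covariates are. With $\lambda(h)=\sqrt{2\log(1/(2h))}$, the test statistics are

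$$\widehat\psi_\ell=\max_{v\in\mathcal W_\ell}\frac{|v^\top(\widehat Y_i-\widehat Y_j)|}{\widehat\omega_{ij}}-\lambda(h),\qquad \widehat\Psi_{n,T}=\max_\ell\widehat\psi_\ell .$$

### 3.3 The test procedure

Let the vectors $(Z_{1t},\dots,Z_{nt})$, $t\le T$, be i.i.d. $N(0,\Sigma)$ and independent of the data. Put

$$\Phi_{n,T}=\max_\ell\max_{v\in\mathcal W_\ell}\Big\{\frac{|v^\top(Z_i-Z_j)|}{\omega_{ij}}-\lambda(h)\Big\}.$$

Let $q_{n,T}(\alpha)$ be its $(1-\alpha)$-quantile given $\mathcal X$. If $\Sigma$ is a multiple of the identity, as in KV, this quantile involves no unknown parameter and can be simulated. In general we simulate with $\widehat\Sigma$ and $\widehat\omega_{ij}$ in place of $\Sigma$ and $\omega_{ij}$, and call the resulting quantile $\widehat q_{n,T}(\alpha)$.

We reject $H_\ell$ if $\widehat\psi_\ell$ exceeds the critical value. We reject $H_0$ if some $H_\ell$ is rejected.

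## 4 Theoretical properties of the multiscale test

Let $\widehat\Phi_{n,T}$ be defined as $\widehat\Psi_{n,T}$, with each $\widehat Y_i$ replaced by $\widehat Y_i-m_i$. The two statistics are equal under $H_0$. If no series is flagged, $\widehat\Phi_{n,T}$ is the statistic in Theorem 4.1 of KV. We need two more assumptions.

**(A4)** $\max_{i<j}|\widehat\omega_{ij}/\omega_{ij}-1|=o_p(1/\log T)$.

**(A5)** At least one of the following holds.

- (a) The covariates are independent of the errors.
- (b) With probability tending to one no series is flagged, and $\max_i|\Delta X_i(\widehat\beta_i-\beta_i)|=O_p(n^{1/q})$.

**Theorem 4.1.** *Under (A1)–(A5),*

$$\sup_{x\in\mathbb R}\big|\mathbb P(\widehat\Phi_{n,T}\le x)-\mathbb P(\Phi_{n,T}\le x)\big|=o(1).$$

*In case (a), we also have*

$$\sup_{x\in\mathbb R}\big|\mathbb P(\widehat\Phi_{n,T}\le x\mid\mathcal X)-\mathbb P(\Phi_{n,T}\le x\mid\mathcal X)\big|=o_p(1).$$

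Case (a) places no condition on the law of the covariates. They may be integrated of any order, fractionally integrated, explosive, deterministic, collinear, or without finite mean. They may be common to several series, and their type may differ between series and need not be known. If the errors depend linearly on finitely many observed leads and lags of the covariates, one can add these as regressors, as in Saikkonen (1991).

Case (b) covers the setting of KV and its nonstationary extension.

**Proposition 4.2.** *Let $n$ be fixed and let (A1)–(A3) hold with $q\ge4$. Suppose that each coordinate of $(X_{it})_t$ belongs to $\mathcal D(q',\gamma')$ for some $q'>4$ and $\gamma'>0$. Suppose also that $\mathbb E[\Delta X_{it}\Delta\varepsilon_{it}]=0$ for all $t$, and that the eigenvalues of $T^{-1}\mathbb E[\Delta X_i^\top\Delta X_i]$ are at least $c$. Then (A5)(b) holds.*

To recover the theorem of KV, collect the innovations of errors and covariates in $\eta_t$, as in their Lemma A.4. Their conditions, with $\sigma^2>0$, then imply (A1)–(A4) and the hypotheses of Proposition 4.2. With probability tending to one nothing is flagged, and both $\widehat\Phi_{n,T}$ and $\Phi_{n,T}$ coincide with their statistics. Proposition 4.2 does not assume stationary covariates, so it also proves the conjecture in their Remark 2.1, with (C5)–(C7) read uniformly in time.

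For $\widehat q_{n,T}(\alpha)$ we strengthen (A4) as follows.

**(A4\*)** $\widehat\Sigma$ is positive semidefinite and $|\widehat\Sigma-\Sigma|_\infty=o_p((\log T)^{-2})$.

**Proposition 4.3.** *Assume (A1)–(A3) and (A5), and let $n=O(T^{q/2-1-\delta})$ for some $\delta>0$. Then the estimator (3.1) satisfies (A4\*).*

The next two results concern the test with critical value $q_{n,T}(\alpha)$ under (A1)–(A5). They also hold for $\widehat q_{n,T}(\alpha)$ if (A4\*) is added.

**Proposition 4.4.** *Under $H_0$, the probability of rejecting $H_0$ tends to $\alpha$. For arbitrary trends satisfying (A2), the probability of rejecting at least one true $H_\ell$ is at most $\alpha+o(1)$.*

Power requires some condition on the covariates, since a trend difference in their span is not identified. Let $\Pi$ denote the orthogonal projection onto $\mathcal V^0(u,h)$. For a pair $(i,j)$, consider the following condition.

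**(P)** For all deterministic sequences of grid points $(u,h)$ and unit vectors $e\in\mathcal V^0(u,h)$, the distance from $e$ to the column space of $\Pi(X_i,X_j)$ has a reciprocal that is $O_p(1)$.

**Proposition 4.5.**

1. *There is a constant $C_0$ such that, with probability tending to one, every $H_\ell$ with $\max_{v\in\mathcal W_\ell}|v^\top(m_i-m_j)|\ge C_0\sqrt{\log T}$ is rejected.*
2. *Let the grid be full and let $(i,j)$ satisfy (P). Suppose that $m_i-m_j$, or its negative, is at least $c_T\sqrt{\log T/(Th)}$ on $[u-h,u+h]$, where $(u,h)\in\mathcal G_T$, $2h_{\min}\le h\le1/4$ and $c_T\to\infty$. Then some hypothesis for the pair $(i,j)$ is rejected with probability tending to one.*
3. *Condition (P) holds if the increments of $(X_{it},X_{jt})$ form a centred stationary process, not depending on $T$, that obeys a functional central limit theorem with nonsingular covariance.*

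The separation in part 2 is that of Proposition 4.3 in KV. Thus integrated covariates do not change the rate at which the global test detects a difference. For a flagged pair, the rejected interval may be longer than $[u-h,u+h]$, and we do not claim that localisation is optimal.

Finally, (A5) can be dropped at the price of a conservative critical value. Let $\bar q_{n,T}(\alpha)$ be computed as $\widehat q_{n,T}(\alpha)$, but with the maximum over $\mathcal W_\ell$ replaced by the supremum over all unit vectors in $\mathcal V(u,h)$.

**Proposition 4.6.** *Assume (A1)–(A3), and let the covariates depend on the errors in any way. Flag all series and use $\bar q_{n,T}(\alpha)$.*

1. *Under (A4\*), the probability of rejecting at least one true $H_\ell$ is at most $\alpha+o(1)$, and Proposition 4.5 remains valid.*
2. *Let $n$ be fixed, and let the model for errors and covariates not depend on $T$. Suppose each $(\Delta X_{it})_t$ is stationary with nonsingular long-run covariance and, after centring, has coordinates in $\mathcal D(4,\gamma')$ for some $\gamma'>0$. Then (3.1) satisfies (A4\*) if $\widehat\beta_i$ is computed from differences at lag $s_T^4$.*

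Together, the two parts give a feasible test for integrated covariates with drift and endogenous increments.

## 5 The limits of plug-in statistics

One might hope to keep the statistic of KV and only improve the slope estimator. The following result rules this out.

Let $n=2$ and $d=1$. Let $X_{i0}=0$, and let all $\varepsilon_{it}$ and $X_{it}-X_{i,t-1}$ be independent standard normal variables. Write $\widehat\Phi^{\rm plug}$ and $\Phi^{\rm plug}$ for $\widehat\Phi_{n,T}$ and $\Phi_{n,T}$ when no series is flagged and the true value $\widehat\omega_{12}^2=2$ is used.

**Theorem 5.1.**

1. *Suppose the grid contains a point with $\log T/T\ll h\le1/4$, and let $m_1=m_2=0$. With the first-difference estimator, $\widehat\Phi^{\rm plug}/\sqrt{\log T}\to\infty$ in probability. Hence the test of KV rejects the true $H_0$ with probability tending to one.*
2. *Suppose the grid contains $(u_1,h)$ and $(u_2,h)$ with $u_1\to1/3$, $u_2\to2/3$ and $T^{-1/3}\log T\ll h\le1/8$. Let $\widehat\beta_1,\widehat\beta_2$ be arbitrary estimators. Then there is a sequence of parameter values, with $1$-Lipschitz trends, along which*
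$$\sup_x\big|\mathbb P(\widehat\Phi^{\rm plug}\le x)-\mathbb P(\Phi^{\rm plug}\le x)\big|\to1 .$$

The reason for part 2 is that a Lipschitz trend can imitate the low frequencies of a random walk. This limits the accuracy of any slope estimator to $T^{-5/6}$, while the kernel contrast multiplies the slope error by about $T\sqrt h$. The model satisfies (A5)(a), so Theorem 4.1 applies to it for every grid that obeys (A3).

## A Appendix

Put $L=\log T$ and $b=Th_{\min}$. Under (A3), $b\ge T^{2/q}$ and $n\le T^{q/2}$ for large $T$. By lowering the decay exponents, we may assume that they are less than $1/2$.

An interval is now a set of consecutive integers. A dyadic interval of level $k$ has the form $\{r2^k+1,\dots,(r+1)2^k\}$. We write

$$S_I^*(x)=\max_{I'\subseteq I}\Big|\sum_{t\in I'}x_t\Big|,$$

where the maximum runs over intervals $I'$. Let $\mathcal F^a=\sigma(\eta_t:t\ge a)$. Put $x^{(k)}_t=\mathbb E[x_t\mid\mathcal F^a]$, where $a$ is the first point of the level-$k$ interval containing $t$, and put $x^{(-1)}=0$. The restrictions of $x^{(k)}$ to distinct level-$k$ intervals are independent.

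### Auxiliary results

The first lemma collects three published results. Part (i) is due to Nazarov (2003); see Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017). Part (ii) is Proposition 2.1 of Chernozhukov et al. (2022). Part (iii) is Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017), specialised to bounded summands.

**Lemma A.1.** *Let $W$ be a centred Gaussian vector of dimension at most $T^C$ with variances in $[c,C]$. Write $\varrho(V,W)=\sup_y|\mathbb P(V\le y)-\mathbb P(W\le y)|$, with inequalities read coordinatewise.*

*(i) $\mathbb P(W\le y+a\mathbf 1)-\mathbb P(W\le y)\le Ca\sqrt L$ for all $y$ and all $a>0$.*

*(ii) If $V$ is centred Gaussian, then $\varrho(V,W)\le CL\,|\mathrm{Cov}\,V-\mathrm{Cov}\,W|_\infty^{1/2}$.*

*(iii) If $V$ is a sum of at most $T$ independent centred vectors with entries bounded by $\tau$, and $\mathrm{Cov}\,V=\mathrm{Cov}\,W$, then $\varrho(V,W)\le C(\tau^2L^7)^{1/6}$.*

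**Lemma A.2.** *Let $V_r$ be independent and centred with $\sum_r\mathbb EV_r^2\le\varsigma^2$. For $y>0$ and $A\ge1$,*

$$\mathbb P\Big(\max_k\Big|\sum_{r\le k}V_r\Big|>3Ay,\ \max_r|V_r|\le y\Big)\le2(\varsigma^2/y^2)^A .$$

*Proof.* We may assume $\varsigma\le y$. Replace $V_r$ by $V_r1\{|V_r|\le y\}$. The absolute values of the resulting means sum to at most $\varsigma^2/y\le y$. For centred summands bounded by $a$, Bennett's maximal inequality (Pinelis, 1994, Theorem 3.4) bounds the probability of exceeding $x$ by $2(e\varsigma^2/(ax))^{x/a}$. Take $a=2y$ and $x=2Ay$. ∎

**Lemma A.3.** *Let $x\in\mathcal D(p,\gamma)$ with $0<\gamma<1/2$. If $p\ge2$, then for deterministic $f$ and a dyadic interval $I$ of level $k$,*

$$\|f^\top x\|_p\le C|f|,\qquad\|S_I^*(x)\|_p\le C2^{k/2},\qquad\|S_I^*(x-x^{(k)})\|_p\le C2^{k(1/2-\gamma)} .$$

*If $1<p\le2$, then $\|\sum_{t\le T}x_t\|_p\le CT^{1/p}$.*

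*Proof.* Put $d_{t,s}=\mathbb E[x_t\mid\mathcal F^{t-s}]-\mathbb E[x_t\mid\mathcal F^{t-s+1}]$. Then $x_t=\sum_{s\ge0}d_{t,s}$, and $\|d_{t,s}\|_p\le\delta_p(s)$ by Jensen's inequality. For fixed $s$, the $d_{t,s}$ are reverse martingale differences in $t$. Apply the inequalities of Burkholder and Doob for each $s$, and sum over $s$. This gives all claims except the third.

If $I$ starts at $a$, then $x_t-x_t^{(k)}=\sum_{s>t-a}d_{t,s}$ on $I$. A given $s$ thus contributes for at most $\min(s,2^k)$ consecutive values of $t$. The third norm is therefore at most $C\sum_s\delta_p(s)\min(s,2^k)^{1/2}$. Grouping $s$ dyadically bounds this by $C2^{k(1/2-\gamma)}$. ∎

The next bound is of the Nagaev type studied by Liu, Xiao and Wu (2013) and Wu and Wu (2016). We prove the form that we need.

**Lemma A.4.** *Let $x\in\mathcal D(p,\gamma)$ with $p>2$ and $1/2-1/p<\gamma<1/2$. Let $J$ be dyadic with $|J|=N=2^{k_1}$, and let $-1\le k_0\le k_1$. For $y>0$ and $A\ge1$,*

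$$\mathbb P\big(S_J^*(x-x^{(k_0)})>y\big)\le C_A\big\{Ny^{-p}+(N2^{-2\gamma k_0}y^{-2})^A\big\}.$$

*Moreover, $\|\sum_{t\in I'}(x_t-x_t^{(k_0)})\|_2\le C\sqrt N\,2^{-\gamma k_0}$ for every interval $I'\subseteq J$.*

*Proof.* Put $z^{(k)}=x^{(k)}-x^{(k-1)}$, so that

$$x-x^{(k_0)}=\sum_{k=k_0+1}^{k_1}z^{(k)}+(x-x^{(k_1)}).$$

The restrictions of $z^{(k)}$ to the level-$k$ intervals $I$ are independent and centred. By Lemma A.3, $\|S_I^*(z^{(k)})\|_p\le C2^{k(1/2-\gamma)}$. Hence $\|\sum_{t\in I'}z_t^{(k)}\|_2\le C\sqrt N2^{-\gamma k}$. Summing over $k$ and applying Lemma A.3 to the last term proves the second claim.

Let $\rho=\gamma p+1-p/2>0$. By Markov's inequality, some $I\subseteq J$ has $S_I^*(z^{(k)})>y_k$ with probability at most $CN2^{-\rho k}y_k^{-p}$. A subinterval of $J$ consists of complete level-$k$ intervals and at most two incomplete ones. Lemma A.2 therefore gives

$$\mathbb P\big(S_J^*(z^{(k)})>(6A+2)y_k\big)\le CN2^{-\rho k}y_k^{-p}+2(CN2^{-2\gamma k}y_k^{-2})^A .$$

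Take $y_k=c_Ay2^{-\epsilon(k-k_0)}$ with $0<\epsilon<\min(\gamma,\rho/p)$, and choose $c_A$ so that $\sum_k(6A+2)y_k\le y/2$. Both terms then sum geometrically in $k$. Finally, $\mathbb E\,S_J^*(x-x^{(k_1)})^p\le CN^{p/2-\gamma p}\le CN$, and Markov's inequality finishes the proof. ∎

### Proof of Theorem 4.1

The argument has four steps. The proof of the proposition in Step 1 is given after Step 4.

Call $v\in\mathbb R^T$ *regular* if $|v|\ge c$ and $v=a+a_0\mathbf 1$, where $a$ vanishes outside an interval of $N\ge b$ points and

$$\sum_{t\in\mathbb Z}|a_{t+1}-a_t|\le CN^{-1/2},\qquad|a_0|\le CT^{-1/2}. \tag{A.1}$$

Vectors are extended by zero outside $\{1,\dots,T\}$. A regular vector has $|v|\le C$.

All our contrasts are regular, with $a$ supported on the window and with constants that do not depend on the covariates. For a unit vector in $\mathcal V(u,h)$, the value on a cell is at most $CN^{-1/2}$ in modulus, and the value outside the window is at most $\sqrt{2/T}$. For $v(u,h)$, (A.1) follows from the Lipschitz continuity of $K$, and

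$$|v(u,h)|^2=1-h\Big/\int K^2+O(1/b).$$

This is bounded away from zero, because $h\le1/2<\int K^2$. The last inequality is the Cauchy–Schwarz inequality, which is strict since $K$ is not constant on $[-1,1]$.

#### Step 1

We replace the errors by bounded variables that are independent between blocks. Let $B=2^{k_0}\asymp b^{1/4}$, and call the level-$k_0$ intervals *blocks*.

**Proposition A.5.** *There is a centred array $\xi=(\xi_{it})$ whose restrictions to distinct blocks are independent, with $S_I^*(\xi_i)\le2B$ for each block $I$. With suprema taken over regular $v$, it satisfies*

$$\max_i\sup_v|v^\top(\varepsilon_i-\xi_i)|=o_p(L^{-1/2}),\qquad\max_i\sup_v\|v^\top(\varepsilon_i-\xi_i)\|_2\le CT^{-c}.$$

#### Step 2

We compute covariances. Let $\Gamma_{ij}(k)=\mathbb E[\varepsilon_{i0}\varepsilon_{jk}]$. Differences $d_{t,s}$ from Lemma A.3 with distinct values of $t-s$ are orthogonal. For $k\ge0$ it follows that $|\Gamma_{ij}(k)|\le\sum_s\delta_{q,i}(s)\delta_{q,j}(s+k)$, where $\delta_{q,i}$ is the dependence measure of $\varepsilon_i$. Hence $\sum_{|k|\ge r}|\Gamma_{ij}(k)|\le C(r+1)^{-\gamma}$.

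By (A.1), a regular $v$ satisfies $\sum_t(v_{t+k}-v_t)^2\le C\min(1,|k|/b)$. For regular $v,v'$ we obtain

$$\big|\mathrm{Cov}(v^\top\varepsilon_i,v'^\top\varepsilon_j)-\Sigma_{ij}v^\top v'\big|\le C\sum_k|\Gamma_{ij}(k)|\min\big(1,\sqrt{|k|/b}\big)\le Cb^{-\gamma}. \tag{A.2}$$

By Proposition A.5, the same holds for $\xi$ with the bound $CT^{-c}$.

#### Step 3

Let $\mathcal A$ be a deterministic family of at most $T^C$ tuples $(i,j,v,\lambda)$, with $i<j$, $v$ regular and $\lambda\in\mathbb R$. Put

$$F_{\mathcal A}(z)=\max_{\mathcal A}\big\{|v^\top(z_i-z_j)|/\omega_{ij}-\lambda\big\}.$$

We claim that

$$\sup_{\mathcal A}\sup_x\big|\mathbb P(F_{\mathcal A}(\varepsilon)\le x)-\mathbb P(F_{\mathcal A}(Z)\le x)\big|=o(1). \tag{A.3}$$

The vector with entries $\pm v^\top(\xi_i-\xi_j)/\omega_{ij}$ is a sum of independent block contributions. By summation by parts, these are bounded by $CB/\sqrt b\le Cb^{-1/4}$. By Step 2, the covariance matrix is within $CT^{-c}$ of that of the corresponding vector for $Z$, whose variances $|v|^2$ lie in $[c,C]$. Lemma A.1(ii) and (iii) give (A.3) with $\xi$ in place of $\varepsilon$.

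Lemma A.1(i) gives

$$\sup_x\mathbb P(|F_{\mathcal A}(Z)-x|\le y)\le Cy\sqrt L. \tag{A.4}$$

Perturbations of order $o_p(L^{-1/2})$ therefore do not affect the approximation, and Proposition A.5 yields (A.3).

Taking $\lambda=0$ and using the Gaussian tail bound, we also find a constant $C_1$ such that, uniformly in $\mathcal A$,

$$\mathbb P\Big(\max_{\mathcal A}|v^\top(\varepsilon_i-\varepsilon_j)|>C_1\sqrt L\Big)=o(1). \tag{A.5}$$

#### Step 4

We now remove the estimated quantities. Let $P_i$ be the projection onto the column space of $\Delta X_i$. Then

$$\Delta X_i(\widehat\beta_i-\beta_i)=P_i(\Delta\varepsilon_i+\Delta m_i),\qquad|\Delta m_i|\le C. \tag{A.6}$$

In case (a), condition on $\mathcal X$ and apply Lemma A.3 to each of the at most $d$ vectors of an orthonormal basis of this space. This gives $\mathbb E[|P_i\Delta\varepsilon_i|^q\mid\mathcal X]\le C$. In both cases of (A5), we thus have

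$$\max_i|\Delta X_i(\widehat\beta_i-\beta_i)|=O_p(n^{1/q}). \tag{A.7}$$

Let $v\in\mathcal W_\ell$. If $i$ or $j$ is flagged, then $v^\top X_i=v^\top X_j=0$. If neither is flagged, then

$$|v^\top X_i(\widehat\beta_i-\beta_i)|\le\kappa_i|\Delta X_i(\widehat\beta_i-\beta_i)|=O_p(n^{1/q-1/2}/L),$$

and likewise for $j$. Uniformly in $\ell$ and $v\in\mathcal W_\ell$, it follows that

$$v^\top(\widehat Y_i-\widehat Y_j)=v^\top(m_i-m_j)+v^\top(\varepsilon_i-\varepsilon_j)+O_p(1/L). \tag{A.8}$$

Let $\mathcal A(X)$ be the family of all $(i,j,v,\lambda(h))$ with $v\in\mathcal W_\ell$. It has at most $Mn^2T^2$ elements, and $\Phi_{n,T}=F_{\mathcal A(X)}(Z)$. In case (a), it is deterministic given $\mathcal X$, and conditioning does not change the law of $\varepsilon$. In case (b), it equals the deterministic family of kernel contrasts with probability tending to one.

So (A.5) applies to $\mathcal A(X)$ in both cases. Together with (A4) and (A.8), it gives

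$$\widehat\Phi_{n,T}=F_{\mathcal A(X)}(\varepsilon)+o_p(L^{-1/2}).$$

In case (b), the theorem now follows from (A.3) and (A.4). In case (a), choose $\epsilon_T\to0$ such that the remainder exceeds $\epsilon_TL^{-1/2}$ with probability $o(1)$. By Markov's inequality, the conditional probability of this event is $o_p(1)$. Since (A.3) and (A.4) are uniform in $\mathcal A$, the conditional statement follows. Taking expectations gives the unconditional one. ∎

#### Details on Step 1

*Proof of Proposition A.5.* For a block $I$, put $U_{iI}=S_I^*(\varepsilon_i^{(k_0)})$. This is at most $S_I^*(\varepsilon_i)+S_I^*(\varepsilon_i-\varepsilon_i^{(k_0)})$. Lemmas A.3 and A.4 therefore give

$$\|U_{iI}\|_q\le C\sqrt B,\qquad\mathbb P(U_{iI}>y)\le C_A\{By^{-q}+(B/y^2)^A\}. \tag{A.9}$$

For $t\in I$, let $\xi_{it}$ be the centred version of $\varepsilon_{it}^{(k_0)}1\{U_{iI}\le B\}$. The independence and boundedness claims are immediate. The difference $\zeta=\varepsilon^{(k_0)}-\xi$ is centred and independent between blocks, and

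$$S_I^*(\zeta_i)\le U_{iI}+C,\qquad\mathbb E\,S_I^*(\zeta_i)^2\le4\,\mathbb E[U_{iI}^21\{U_{iI}>B\}]\le CB^{2-q/2}. \tag{A.10}$$

Let $\mathcal J$ be the set of dyadic intervals that meet $\{1,\dots,T\}$ and have length in $[b,2T]$. Fix $\epsilon>0$, take $J\in\mathcal J$ of length $N$, and put $y=\epsilon\sqrt{N/L}$. Apply Lemma A.2 to the block sums of $\zeta_i$, using (A.9) and (A.10), and apply Lemma A.4 to $\varepsilon_i-\varepsilon_i^{(k_0)}$. The three ratios raised to the power $A$ are

$$B/y^2,\qquad NB^{1-q/2}/y^2,\qquad NB^{-2\gamma}/y^2,$$

and each is $O(T^{-c})$. For $A$ large enough, we get

$$\mathbb P\big(S_J^*(\varepsilon_i-\xi_i)>\epsilon\sqrt{N/L}\big)\le C_\epsilon N^{1-q/2}L^{q/2}+T^{-q-2}.$$

The sum over $i$ and $J\in\mathcal J$ is at most $C_\epsilon nT(L/b)^{q/2}+o(1)$. This tends to zero by (A3).

An interval of length $N\in[b,T]$ in $\{1,\dots,T\}$ is covered by two members of $\mathcal J$ of length less than $2N$. Summation by parts, applied separately to $a$ and $a_0\mathbf 1$ in (A.1), proves the first bound.

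For an interval $I'\subseteq J$, Lemma A.4 and (A.10) give

$$\Big\|\sum_{t\in I'}(\varepsilon_{it}-\xi_{it})\Big\|_2\le C|J|^{1/2}(B^{-\gamma}+B^{1/2-q/4}).$$

The same summation by parts, with Minkowski's inequality, proves the second bound. ∎

### Proof of Proposition 4.2

By the Cauchy–Schwarz inequality, the centred entries of $\Delta X_{it}\Delta\varepsilon_{it}$ and $\Delta X_{it}\Delta X_{it}^\top$ lie in $\mathcal D(2,\min(\gamma,\gamma'))$. Lemma A.3 shows that $\Delta X_i^\top\Delta\varepsilon_i=O_p(\sqrt T)$. It also shows that the eigenvalues of $\Delta X_i^\top\Delta X_i$ exceed $cT/2$ with probability tending to one. Hence $|P_i\Delta\varepsilon_i|=O_p(1)$, and (A.6) gives the second part of (A5)(b).

By Lemma A.3, each entry of $X_i^\top v(u,h)$ has bounded $\mathcal L^{q'}$-norm. The grid has at most $T^2$ points, so $\kappa_i=O_p(T^{2/q'-1/2})$. Since $q'>4$, this is $o_p(1/L)$. ∎

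### Proof of Proposition 4.3

Write $s=s_T=2^k$, so that $s=T^{o(1)}$. The estimator is the Gram matrix of the $\widehat Y_i$ for the seminorm

$$|z|_\circ^2=(2sR)^{-1}\sum_rD_r(z)^2 .$$

Decompose $\widehat Y_i=\alpha_i\mathbf 1+z_i+\rho_i+\varepsilon_i^{(k)}$, where $z_i=m_i+X_i(\beta_i-\widehat\beta_i)$ and $\rho_i=\varepsilon_i-\varepsilon_i^{(k)}$. Constants have seminorm zero. We treat the other three terms in turn, with $\epsilon>0$ small.

*Trends and covariates.* The modulus of $D_r(z)$ is at most $s$ times the sum of the absolute increments of $z$ within the $r$-th stretch of length $2s$. By the Cauchy–Schwarz inequality,

$$|z|_\circ\le Cs^{3/2}T^{-1/2}|\Delta z|. \tag{A.11}$$

By (A.7) and $n^{1/q}\le CT^{1/2-1/q}$, we get $\max_i|z_i|_\circ=O_p(s^{3/2}T^{-1/q})$.

*The remainder.* Lemma A.3 gives $\mathbb E|\rho_i|_\circ^2\le Cs^{-2\gamma}$. Let $Q_t=D_r(\rho_i)^2-\mathbb ED_r(\rho_i)^2$ if $t=2rs\le T$, and $Q_t=0$ otherwise. Replacing $\eta_{t-m}$ changes $Q_t$ in $\mathcal L^{q/2}$ by at most $C\sqrt s\sum_{0\le j\le\min(m,2s)}\delta_{q,i}(m-j)$. It follows that $s^{-2}Q\in\mathcal D(q/2,\gamma)$.

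Use Lemma A.4 with $k_0=-1$ if $q>4$, and the last part of Lemma A.3 if $q\le4$. In either case,

$$\mathbb P\Big(\max_i\Big|\sum_tQ_t\Big|>T^{1-\epsilon}\Big)\le Cn\,s^qT^{1-(1-\epsilon)q/2}+o(1)\to0 .$$

Hence $\max_i|\rho_i|_\circ=O_p(s^{-\gamma})$.

*The independent part.* The sums of $\varepsilon_i^{(k)}$ over level-$k$ intervals have $\mathcal L^q$-norm at most $C\sqrt s$. With probability tending to one, none exceeds $T^{1/2-\epsilon}$ in modulus, because $nTs^{q/2-1}T^{-q/2+\epsilon q}\to0$. Set those that do to zero, and let $D'_{ir}$ be the resulting version of $D_r(\varepsilon_i^{(k)})$.

The variables $D'_{ir}D'_{jr}/(2sR)$ are independent in $r$ and bounded by $CT^{-2\epsilon}$. Their absolute means sum to at most $C$, so their variances sum to at most $CT^{-2\epsilon}$. By Lemma A.2 with large $A$, their sum is within $O_p(T^{-\epsilon/2})$ of its mean, uniformly in $i,j$.

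Finally, $\|D'_{ir}-D_r(\varepsilon_i)\|_2\le Cs^{1/2-\gamma}$. The computation (A.2), with $s$ in place of $b$, then shows that this mean is $\Sigma_{ij}+O(s^{-\gamma})$.

The Cauchy–Schwarz inequality for the cross terms gives $|\widehat\Sigma-\Sigma|_\infty=O_p(s^{-\gamma})=o_p(L^{-2})$. ∎

### Proof of Proposition 4.4

By (A.4), the conditional distribution function of $\Phi_{n,T}$ is continuous. Theorem 4.1 and (A.4) imply that

$$\mathbb P\big(\widehat\Phi_{n,T}>q_{n,T}(\alpha)-y_T\big)\to\alpha$$

for every $\alpha\in(0,1)$ and every $y_T=o(L^{-1/2})$. In case (a) this follows by conditioning on $\mathcal X$. In case (b), the quantile equals a deterministic number with probability tending to one.

Under $H_0$ we have $\widehat\Psi_{n,T}=\widehat\Phi_{n,T}$, which proves the first claim. If $H_\ell$ is true and $v\in\mathcal W_\ell$, then (A.1) and (A2) give

$$|v^\top(m_i-m_j)|=|a_0|\,\Big|\sum_t(m_i-m_j)(t/T)\Big|\le CT^{-1/2}. \tag{A.12}$$

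The maximum of $\widehat\psi_\ell$ over true hypotheses is thus at most $\widehat\Phi_{n,T}+O_p(T^{-1/2})$. This proves the second claim.

Under (A4\*), Lemma A.1(ii) shows that the simulated distribution function and that of $\Phi_{n,T}$ given $\mathcal X$ differ uniformly by $o_p(1)$. For each small $\epsilon>0$, with probability tending to one,

$$q_{n,T}(\alpha+\epsilon)\le\widehat q_{n,T}(\alpha)\le q_{n,T}(\alpha-\epsilon).$$

Letting $\epsilon\downarrow0$ completes the proof. ∎

### Proof of Proposition 4.5

*Part 1.* With probability tending to one, $\lambda(h)$ and the critical value are at most $C\sqrt L$, and all $\widehat\omega_{ij}$ are at most $C$. The claim follows from (A.5) and (A.8).

*Part 2.* Put $f=m_i-m_j$, and suppose that $f\ge\mu:=c_T\sqrt{L/(Th)}$ on the window. If neither series is flagged, then $v(u,h)^\top f\ge c\,c_T\sqrt L-o(1)$, and part 1 applies.

For the flagged case, we look for a window on which $f$ is far from constant. Let $k$ be the least integer with $2^{-k}\le h$, and put $l=\lfloor2^{-k}T\rfloor$. Then $\max(b,Th/4)\le l\le Th$ and $T-2^kl<2/h=o(T)$.

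The window has at most $T/2$ points. It therefore lies within the first $2^kl$ or the last $2^kl$ points of $\{1,\dots,T\}$. Call this interval $J_k$, and bisect it $k$ times. Since the window has at least $2l$ points, it contains one of the final pieces $J_0$. Let $J_0\subset J_1\subset\dots\subset J_k$ be the corresponding chain, and let $\mu_p$ be the average of $f$ over $J_p$.

We have $\mu_0\ge\mu$. By (A2), $|\mu_k|\le C/(Th)=o(\mu)$. Each $J_p$ with $p\ge1$ is a window of the full grid. Since $M$ is even, its space $\mathcal V^0$ contains the unit vector $e_p$ that equals $|J_p|^{-1/2}$ on $J_{p-1}$ and $-|J_p|^{-1/2}$ on the other half. This vector satisfies $e_p^\top f=|J_p|^{1/2}(\mu_{p-1}-\mu_p)$. Telescoping gives

$$\mu/2\le\sum_{p=1}^k(2^pl)^{-1/2}|e_p^\top f|\le3l^{-1/2}\max_p|e_p^\top f|.$$

So there is a deterministic window with $|\Pi f|\ge c\,c_T\sqrt L$.

For that window, the projection of $f$ onto $\mathcal V^0\cap\mathcal V_\ell$ has norm equal to the distance from $\Pi f$ to the column space of $\Pi(X_i,X_j)$. By (P), this distance divided by $\sqrt L$ tends to infinity in probability. If the pair is flagged, $\max_{v\in\mathcal W_\ell}|v^\top f|$ is at least $M^{-1/2}$ times this distance. Part 1 applies again.

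*Part 3.* Identify $\mathcal V^0(u,h)$ with $\mathbb R^{M-1}$ by orthonormalising the differences of adjacent cell averages. Its vectors sum to zero, so $\Pi(X_i,X_j)$ depends only on the increments within the window. By stationarity and the functional central limit theorem, $N^{-1}\Pi(X_i,X_j)$ converges in law to the matrix $G$ with rows $\int_0^1\phi_k(x)W(x)^\top dx$. Here $W$ is a nondegenerate Brownian motion in $\mathbb R^{2d}$, and the $\phi_k$ are $M-1$ orthonormal step functions with integral zero.

The primitives of the $\phi_k$ are linearly independent, so $G$ has a Lebesgue density. Along subsequences we may assume that $e$ converges to some $e_\infty$. Since $2d+1\le M-1$, the matrix $(G,e_\infty)$ has full column rank almost surely. The distance in (P) is continuous at such matrices. It therefore converges in law to a strictly positive variable. ∎

### Proof of Proposition 4.6

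*Part 1.* All series are flagged, so (A.8) holds without remainder. Each $v\in\mathcal W_\ell$ is a unit vector in $\mathcal V(u,h)$. Hence, however $v$ depends on the errors,

$$|v^\top(\varepsilon_i-\varepsilon_j)|\le\sup_{v'\in\mathcal V(u,h),\,|v'|=1}|v'^\top(\varepsilon_i-\varepsilon_j)|.$$

Choose a deterministic $1/T$-net of this unit sphere with at most $(3T)^M$ points. The supremum is at most $(1-1/T)^{-1}$ times the maximum over the net. The nets form a deterministic family to which (A.3)–(A.5) and Lemma A.1(ii) apply. Passing between nets and spheres changes the statistics by $O_p(\sqrt L/T)$.

With (A.12), the proof of Proposition 4.4 now gives the bound on the error rate. The noise terms and $\bar q_{n,T}(\alpha)$ are at most $C\sqrt L$ with probability tending to one, so the proof of Proposition 4.5 is unchanged.

*Part 2.* Let $s=s_T$, and let $\nabla$ denote differencing at lag $s^4$. Since projections reduce norms,

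$$|\nabla X_i(\widehat\beta_i-\beta_i)|\le|\nabla\varepsilon_i|+|\nabla m_i|=O_p(\sqrt T).$$

The sample covariance matrix of the rows of $s^{-2}\nabla X_i$ converges in probability to the long-run covariance of the increments. Indeed, the population covariance converges, and by Lemma A.3 the sampling error is $O_p(s^CT^{-1/2})$. The smallest eigenvalue of $\nabla X_i^\top\nabla X_i$ therefore exceeds $cTs^4$ with probability tending to one. Hence $\widehat\beta_i-\beta_i=O_p(s^{-2})$.

By (A.11), each column of $X_i$ has seminorm $O_p(s^{3/2})$. Thus $|z_i|_\circ=O_p(s^{-1/2})$ in the proof of Proposition 4.3. The other two parts of that proof do not involve the covariates. ∎

### Proof of Theorem 5.1

The Gaussian statistic $\Phi^{\rm plug}$ is at most $C\sqrt L$ with probability tending to one. In both parts, it therefore suffices to show that $\widehat\Phi^{\rm plug}/\sqrt L\to\infty$ in probability.

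Put $g_i(u)=v(u,h)^\top X_i$ and $W=\sum_tw_t(u,h)\asymp\sqrt{Th}$. The numerator of the statistic at $(u,h)$ is the modulus of

$$v(u,h)^\top(\varepsilon_1-\varepsilon_2)-g_1(u)(\widehat\beta_1-\beta_1)+g_2(u)(\widehat\beta_2-\beta_2), \tag{A.13}$$

and the first term is $O_p(1)$. In $g_i(u)$, the increment at time $s$ has coefficient $\sum_{t\ge s}v_t(u,h)$. This is at most $W$ in modulus and equals

$$W\frac{s-1}T\ \text{ to the left of the window},\qquad W\Big(\frac{s-1}T-1\Big)\ \text{ to the right}. \tag{A.14}$$

*Part 1.* One side of the window has at least $T/4$ points. By (A.14), $g_1(u)$ is centred Gaussian with variance of order $T^2h$. Given $\mathcal X$, the two slope errors are independent centred Gaussian variables with variances $(2+o_p(1))/T$. The last two terms of (A.13) thus have a conditionally Gaussian sum, whose standard deviation is at least $|g_1(u)|/\sqrt T$ with probability tending to one. This is of exact order $\sqrt{Th}$ in probability, and $Th/L\to\infty$.

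*Part 2.* Choose $r_T=o(T^{-5/6})$ such that $r_TT\sqrt{h/L}\to\infty$. This is possible by the assumption on $h$. We first construct parameter values for which

$$\mathbb P(|\widehat\beta_1-\beta_1|>r_T)\to1. \tag{A.15}$$

We use Le Cam's method with a prior on the trend.

Take knots $0=t_0<\dots<t_R=T$ with gaps of order $T^{2/3}$. For $\vartheta\in\mathbb R^R$, let $\mu_\vartheta$ be the continuous function with $\mu_\vartheta(0)=0$ and slope $\vartheta_k$ on $[t_{k-1}/T,t_k/T]$. Let the $\vartheta_k$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of everything else. Set

$$\alpha_1=\int_0^1\mu_\vartheta,\qquad m_1=\mu_\vartheta-\alpha_1,\qquad\beta_1=\theta,$$

and set all parameters of the second series to zero. Then $m_1$ is $1$-Lipschitz and has integral zero. Let $Q_\theta$ be the law of the data, averaged over $\vartheta$.

Write $X_{1t}=\mu_\chi(t/T)+X_t^\perp$, where $\mu_\chi$ interpolates the random walk linearly at the knots. Then $\mathbb E\chi_k^2\le CT^{4/3}$ and $\mathbb E(X_t^\perp)^2\le CT^{2/3}$. Since $R\asymp T^{1/3}$,

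$$\mathbb E|\chi|^2+\mathbb E|X^\perp|^2\le CT^{5/3}.$$

Now $Y_{1t}=\mu_{\vartheta+\theta\chi}(t/T)+\theta X_t^\perp+\varepsilon_{1t}$. Given $\mathcal X$, the vector $Y_1$ is a fixed function of $(\vartheta+\theta\chi,\ \varepsilon_1+\theta X^\perp)$, which has independent coordinates. The square roots of the densities of $\vartheta_k$ and $\varepsilon_{1t}$ have square integrable weak derivatives. The squared Hellinger distance from the case $\theta=0$ is therefore at most $C\theta^2(|\chi|^2+|X^\perp|^2)$. Averaging over the covariates shows that the total variation distance between $Q_\theta$ and $Q_0$ is at most $C|\theta|T^{5/6}$.

Choose integers $p_T\to\infty$ with $p_Tr_TT^{5/6}\to0$. The events $\{|\widehat\beta_1-3pr_T|\le r_T\}$, $1\le p\le p_T$, are disjoint. One of them has $Q_0$-probability at most $1/p_T$, and hence $Q_{3pr_T}$-probability $o(1)$. Some $\vartheta\in[-1,1]^R$ gives this event a probability no larger than the average. This proves (A.15).

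It remains to consider the matrix $G=(g_i(u_k))_{k,i\le2}$, whose law does not depend on the parameters. Its columns are independent centred Gaussian vectors. Apply (A.14) to the left of both windows and between them; each of these ranges has at least $cT$ points. This gives

$$\mathrm{Var}\big(a_1g_i(u_1)+a_2g_i(u_2)\big)\asymp T^2h\,(a_1^2+a_2^2).$$

Hence $|G^{-1}|_\infty=O_p(1/(T\sqrt h))$. By (A.15) and the choice of $r_T$, the larger of the moduli of (A.13) at $u_1$ and $u_2$, divided by $\sqrt L$, tends to infinity in probability. ∎
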